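# Stop-loss reinsurance under several tariffs: a critical exponent for general risk functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tariff prices reinsurance by the expected value principle with a state-dependent loading. We ask whether one risk function on $L^p$, with $1\le p<\infty$ and an atomless probability, can make stop-loss reinsurance optimal for every risk under several different tariffs. We give a necessary and sufficient condition for families containing a regular tariff, that is, one which is bounded and bounded away from zero. Two regular tariffs whose ratio varies by a factor $\kappa$ admit a non-null risk function of this kind if $p>(1+\sqrt\kappa)/2$, and admit none if $p<(1+\sqrt\kappa)/2$. An explicit integral test decides the case of equality. For $n\ge2$ regular tariffs whose rates lie within a factor $\lambda>1$ of one another, $p>\lambda-(\lambda-1)/n$ is sufficient, and this bound is sharp. The negative results use neither convexity nor monotonicity. If the risk function must be law invariant, the critical exponent of a regular tariff is the ratio of its largest to its smallest loading.

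KEY WORDS. Stop-loss reinsurance, Risk measure and deviation measure, Heterogeneous pricing, Critical exponent.

A.M.S. CLASSIFICATION SUBJECT. 91G05, 91G70, 46E30.

JEL CLASSIFICATION. G22, D81.

## 1. INTRODUCTION

Borch (1960) and Arrow (1963) proved that stop-loss contracts are optimal when the premium is proportional to the expected ceded loss. The first used the variance and the second a concave utility. Gollier and Schlesinger (1996) showed that any criterion respecting the convex order will do. In these results the probability that prices the contract is also the one that measures the risk.

Balbás *et al.* (2008) studied the problem for a general risk function $\rho$ on $L^p$. Their class includes the Deviations and Expectation Bounded Risk Measures of Rockafellar *et al.* (2006), and many Coherent Measures in the sense of Artzner *et al.* (1999). They ask which contracts are optimal regardless of $\rho$, and they never assume that $\rho$ is law invariant. Their setting therefore allows a complementary question. An insurer meets several reinsurers, who use different models or load different perils differently. *Can a single risk function make stop-loss optimal, for every risk, regardless of which of these reinsurers sets the price? If so, how different may the prices be?*

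Three lines of research are close to this question.

- Ghossoub (2017) and Chi (2019) allow the two parties to hold different beliefs, for a given loss and expected utility. The former obtains a variable deductible. The latter shows that, among incentive-compatible contracts, a straight deductible is optimal for all concave utilities exactly under a hazard rate ordering.
- Vergnaud (1997), Wang *et al.* (2022), Maccheroni *et al.* (2025) and Côté *et al.* (2025) characterize preferences or risk measures through the contracts that they favor. They work with a single probability.
- Liebrich (2024) shows that a functional is law invariant under at most one atomless probability, apart from degenerate cases. See also Liebrich and Wang (2025) and Nendel and Righi (2026).

The last line suggests that the optimality of stop-loss should also determine the price system. We prove that this is true on $L^1$ and false on $L^p$ for every $p>1$, and we measure the failure exactly. To our knowledge the question has not been considered before. The exponent $p$, a technical parameter in Balbás *et al.* (2008), is what decides it. On $L^2$, for instance, two regular tariffs can be served by one non-null risk function if their ratio varies by a factor smaller than $9$, and cannot if the factor is larger than $9$. If one tariff is the pure premium and law invariance is required, the threshold falls to $2$.

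The mechanism is visible with two regions. Suppose that each of two reinsurers charges the rate $1$ in its own region and $\lambda$ in the other. Take a retained loss that is constant on a small event, shared equally between the regions. Spread it over a slightly larger event at no cost, always using the reinsurer who is cheap on the added part. The result is a stop-loss retention, so the insurer accepts the change. A relative increase $\varepsilon$ in the probability lowers the loss by a fraction of only about $2\varepsilon/(1+\lambda)$. After many steps, a unit loss of probability $t$ is seen to be no better than a sure loss of order $t^{2/(1+\lambda)}$, although its norm is $t^{1/p}$. Chaining local comparisons in this way is in the spirit of Rabin's (2000) calibration theorem. The work below shows that such chains are the only obstruction, and finds the best ones.

Section 2 fixes the setting. Section 3 proves the general criterion, Theorem 5, whose necessity part requires only continuity and non-triviality of $\rho$. Section 4 evaluates the criterion. Theorem 7 gives the sharp exponent for $n$ tariffs in a band, and Theorem 8 and Corollary 9 solve the problem for every pair of regular tariffs. Section 5 treats law invariant risk functions and several standard examples. Section 6 concludes.

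## 2. PRELIMINARIES AND NOTATIONS

Let $(\Omega,\mathcal F,\mu)$ be an **atomless** probability space with expectation $E$. Let $p\in[1,\infty)$ and $1/p+1/q=1$. We write $\chi_B$ for the indicator of $B$, and $\wedge,\vee$ for minimum and maximum. "Increasing" and "decreasing" are meant in the weak sense. The notation $f\asymp g$ means that $f/g$ is bounded and bounded away from zero.

As in Balbás *et al.* (2008), a *risk function* is a map $\rho:L^p\to\mathbb R$ of the form
$$\rho(y)=\operatorname{Max}\{-E(yz):z\in\Delta_\rho\}.$$
Here $\Delta_\rho\subset L^q$ is convex and $\sigma(L^q,L^p)$-compact, all its elements have the same expectation $\tilde E\ge0$, and it contains the constant $\tilde E$. Suppose that $\rho(y)>-\tilde EE(y)$ for every non-constant $y$. Then $\rho$ is a *Deviation Measure* if $\tilde E=0$, and an *Expectation Bounded Risk Measure* if $\tilde E=1$. The latter is *coherent* if $\Delta_\rho\subset L^q_+$.

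A *tariff* is a random variable $\pi>0$ with $E(\pi)=1$. It defines the probability $Q_\pi(B)=E(\pi\chi_B)$. It is *regular* if $\pi$ and $1/\pi$ are essentially bounded. The *spread* of two tariffs is
$$\kappa(\pi_1,\pi_2)=\frac{\operatorname{ess\,sup}(\pi_2/\pi_1)}{\operatorname{ess\,inf}(\pi_2/\pi_1)}\in[1,\infty].$$

An insurer facing the risk $y_0\in L^p_+$ retains $y$ and cedes $y_0-y$. Given a tariff $\pi\in L^q$, a loading $k\ge1$ and $0\le S\le E(\pi y_0)$, the insurer solves
$$\begin{cases}\operatorname{Min}\ \rho\big(kE(\pi y)-y\big)\\ 0\le y\le y_0\\ E(\pi y)\ge S.\end{cases}\tag{1}$$
The case $\pi=1$ is the problem of Balbás *et al.* (2008). The stop-loss retentions are $y_0^\alpha=y_0\wedge\alpha$.

Let $\rho:L^p\to\mathbb R$ be any function. We call $\pi$ a *stop-loss tariff* of $\rho$ if
$$\rho(-y_0^\alpha)\le\rho(-y)\qquad\text{whenever}\qquad y_0\in L^p_+,\ \ \alpha\ge0,\ \ 0\le y\le y_0,\ \ E(\pi y)=E(\pi y_0^\alpha).\tag{2}$$
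We call $\pi$ a *weak stop-loss tariff* of $\rho$ if (2) holds when $y_0$ is simple and the ceded part is a single layer, that is, $y_0-y=(y_0-d)^+\wedge\ell$ with $d,\ell\ge0$.

**Proposition 1.** *Let $\rho$ be a risk function and $\pi\in L^q$ a tariff. Then $\pi$ is a stop-loss tariff of $\rho$ if and only if, for all $y_0$, $S$ and $k$, Problem (1) has a solution $y_0^\alpha$ with $\alpha\in[0,\infty]$.*

**Proof.** The objective equals $\rho(-y)-k\tilde EE(\pi y)$. Under (2), every feasible $y$ can be replaced by an equally priced $y_0^\alpha$. The map $\alpha\mapsto y_0^\alpha$ is continuous from $[0,\infty]$ into $L^p$, so a best feasible $\alpha$ exists.

Conversely, take $k=1$ and put $D(y)=\rho(E(\pi y)-y)$, which is sublinear and continuous. The problems with constant $y_0$ and $S=0$ show that $D\ge0$ on $L^p_+$. Let $y_0,\alpha,y$ be as in (2). We may assume $\mu(y_0>\alpha)>0$, since otherwise $y=y_0=y_0^\alpha$. For $0<\varepsilon<1$ put $u=(1-\varepsilon)y_0^\alpha+\varepsilon y_0$, so that $u^\alpha=y_0^\alpha$. The problem with risk $u$ and $S=E(\pi y_0^\alpha)$ has a solution $u^\beta$, and feasibility gives $\beta\ge\alpha$.

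If $\beta=\alpha$ for some $\varepsilon$, comparison with the feasible retention $(1-\varepsilon)y_0^\alpha+\varepsilon y$ gives $D(y_0^\alpha)\le D(y)$. Otherwise the last constraint is slack for every $\varepsilon$, and homogeneity forces $D(u^\beta)=0$. Since $\|u^\beta-y_0^\alpha\|_p\le\varepsilon\|y_0\|_p$, we obtain $D(y_0^\alpha)=0\le D(y)$. □

A family $\Pi$ of tariffs is *$p$-compatible* if some non-null risk function on $L^p$ has every $\pi\in\Pi$ as a stop-loss tariff.

A function $\rho:L^p\to\mathbb R$ is *sensitive* if it is continuous and $\rho(-y)>\rho(0)$ for some $y\in L^p_+$. Every non-null risk function is sensitive: take $z\in\Delta_\rho\setminus\{0\}$ and $y=\chi_{\{z>0\}}$.

**Remark 1.** *Our negative results will hold for weak stop-loss tariffs of sensitive functions. They therefore remain valid if only contracts with increasing indemnity and retention are allowed. Our positive results will give optimality among all contracts.* □

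## 3. COMPATIBLE TARIFFS: CHAINS OF EVENTS AND EXISTENCE CONDITIONS

Fix a non-empty family $\Pi$ of tariffs. A *chain* consists of events $\Omega=B_0\supset B_1\supset\dots\supset B_m$ with $\mu(B_m)>0$, together with tariffs $\pi^{(1)},\dots,\pi^{(m)}\in\Pi$. Its *weights* are
$$W_0=1,\qquad W_j=W_{j-1}\,\frac{Q_{\pi^{(j)}}(B_j)}{Q_{\pi^{(j)}}(B_{j-1})}.$$
Inserting an event between $B_{j-1}$ and $B_j$, with $\pi^{(j)}$ used for both new steps, does not change the other weights. So a chain can be refined to contain an event of any prescribed probability in $[\mu(B_m),1]$. Define
$$v(B)=\sup\{W_m:\ \text{chains with }B_m=B\},\qquad V(t)=\sup\{v(B):\mu(B)\le t\},$$
with $v=0$ on null sets. Products of this kind arise when probabilities are pasted along a filtration (Delbaen, 2006). Here the nested events are also free to vary.

**Lemma 2.** *a) The function $v$ is increasing. For every $\pi\in\Pi$ we have $Q_\pi\le v\le1$, and $v/Q_\pi$ is decreasing on non-null events.*

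*b) If $\Pi$ contains a regular tariff, there is $c>0$ such that $v(B)\ge cV(\mu(B))$ for every $B$.*

**Proof.** *a)* Let $B\subset B'$ with $\mu(B)>0$. Replacing each $B_j$ by $B_j\cup B'$ turns a chain ending at $B$ into one ending at $B'$, and it lowers none of the ratios. So $v(B)\le v(B')$. Adding the step $B'\supset B$ to a chain ending at $B'$ gives $v(B)\ge v(B')Q_\pi(B)/Q_\pi(B')$. The case $B'=\Omega$ gives $v\ge Q_\pi$.

*b)* Let $\pi\in\Pi$ be regular and $0<\mu(B')\le\mu(B)$. By *a)*,
$$v(B)\ge v(B\cup B')\frac{Q_\pi(B)}{Q_\pi(B\cup B')}\ge\frac{v(B')}{2\kappa(1,\pi)}.\qquad\square$$

The next lemma is the source of all the negative results.

**Lemma 3.** *Suppose that every $\pi\in\Pi$ is a weak stop-loss tariff of $\rho:L^p\to\mathbb R$. Consider a chain and numbers $c_0,\dots,c_m\ge0$.*

*a) For $0\le l\le m$,*
$$\rho\Big(-\Big(\sum_{j\ge l}c_jW_j/W_l\Big)\chi_{B_l}\Big)\le\rho\Big(-\sum_{j\ge l}c_j\chi_{B_j}\Big).$$

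*b) If $\rho$ is sensitive, there is a constant $C$, independent of the chain and of the $c_j$, such that*
$$\sum_jc_jW_j\le C\,\Big\|\sum_jc_j\chi_{B_j}\Big\|_p.\tag{3}$$

**Proof.** Let $u$ be simple with $0\le u\le M$, and suppose $u=M$ on a non-null event $A$. Let $0\le d\le M$ and $\pi\in\Pi$. We claim that
$$\rho(-u)\le\rho\big(-(u\wedge d)-b\chi_A\big),\qquad\text{where }b=E\big(\pi(u-d)^+\big)/Q_\pi(A).\tag{4}$$
Take $y_0=u+b\chi_A$, so that $y_0^M=u$. The layer $(y_0-d)^+\wedge(M-d)$ equals $(u-d)^+$, and it leaves the retention $(u\wedge d)+b\chi_A$. The two retentions have the same price, so (4) is an instance of (2).

*a)* For $m>l$ put $r=W_m/W_{m-1}$, and apply (4) with
$$u=\sum_{j=l}^{m-1}c_j\chi_{B_j}+rc_m\chi_{B_{m-1}},\qquad d=\sum_{j=l}^{m-1}c_j,\qquad A=B_m,\qquad\pi=\pi^{(m)}.$$
Then $b=c_m$. Thus deleting $B_m$ and replacing $c_{m-1}$ by $c_{m-1}+rc_m$ does not increase the risk. It also preserves $\sum_jc_jW_j$. Repeat until only $B_l$ is left.

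*b)* By continuity there are a simple $y$ with $0\le y\le M$ and a number $\eta$ such that $\rho(0)<\eta<\rho(-y)$. Choose $\delta\in(0,1)$ and $\varepsilon>0$ so that
$$\rho\big(-(y\vee M\chi_A)\big)>\eta\ \text{ if }\mu(A)=\delta,\qquad\qquad\rho(x)<\eta\ \text{ if }\|x\|_p\le\varepsilon.$$
Fix $\pi\in\Pi$ and let $\beta=\inf\{Q_\pi(A):\mu(A)=\delta\}$, which is positive. Apply (4) with $u=y\vee M\chi_A$ and $d=0$. It shows that for each $A$ of probability $\delta$ there is $b\in(0,M/\beta]$ with $\rho(-b\chi_A)>\eta$.

Put $x=\sum_jc_j\chi_{B_j}$. By refining or extending the chain, with coefficient zero for the new event, we may assume that $\mu(B_l)=\delta$ for some $l$. Since $x\ge\sum_{j<l}c_j$ on $B_l$,
$$\sum_{j<l}c_jW_j\le\delta^{-1/p}\|x\|_p.$$
Let $s=\sum_{j\ge l}c_jW_j/W_l$, and suppose $s>0$. Take the number $b$ associated with $A=B_l$, and apply *a)* to the coefficients $bc_j/s$. This gives
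$$\rho\Big(-\frac bs\sum_{j\ge l}c_j\chi_{B_j}\Big)>\eta,$$
so $(b/s)\|x\|_p>\varepsilon$. Hence $\sum_{j\ge l}c_jW_j\le s\le M\|x\|_p/(\beta\varepsilon)$. □

For the positive results we build risk functions from set functions. The ratio condition below is the cost version of average monotonicity of cooperative games (Izquierdo and Rafels, 2001), imposed for several measures at once. The element $z^*$ in the proof is the multiplier of Theorem 10 in Balbás *et al.* (2008), adapted to the tariff $\pi$.

**Lemma 4.** *Let $w:\mathcal F\to[0,\infty)$ be such that $w/Q_\pi$ is decreasing on non-null events for every $\pi\in\Pi$. Suppose that $w(B)\le G(\mu(B))$, where $G(t)/t$ belongs to $L^q(0,1)$. Let $e\in\{0,1\}$, and suppose that*
$$\Delta(w,e)=\{z\in L^1:\ z\ge e-1,\ \ E(z)=e,\ \ E(z\chi_B)\le w(B)\text{ for all }B\}$$
*is non-empty. Then $\Delta(w,e)$ is a convex $\sigma(L^q,L^p)$-compact subset of $L^q$, and every $\pi\in\Pi$ is a stop-loss tariff of*
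$$\rho(y)=\operatorname{Max}\{-E(yz):z\in\Delta(w,e)\}.$$

**Proof.** The decreasing rearrangement $\bar z$ of $z\in\Delta(w,e)$ satisfies
$$-1\le\bar z(t)\le\frac1t\int_0^t\bar z\le\frac{G(t)}t.$$
So the set is bounded in $L^q$. Its constraints are linear and $\sigma(L^q,L^p)$-closed, and Alaoglu's Theorem gives compactness.

Take $\pi\in\Pi$ and $y_0,\alpha,y$ as in (2). Put $T=\{y_0\ge\alpha\}$. If $T$ is null then $y=y_0=y_0^\alpha$, so assume $\mu(T)>0$. Choose $z\in\Delta(w,e)$ with $\rho(-y_0^\alpha)=E(y_0^\alpha z)$. For $\theta\ge0$ define
$$z^*=\theta\pi\ \text{ on }T,\qquad z^*=z\wedge\theta\pi\ \text{ outside }T.$$
The expectation of $z^*$ is continuous in $\theta$, non-positive at $\theta=0$, and unbounded above. Fix $\theta$ so that $E(z^*)=e$.

We check that $z^*\in\Delta(w,e)$. Clearly $z^*\ge e-1$. Let $B$ be non-null and put $B'=B\cup\{z^*=\theta\pi\}$. Outside $B'$ we have $z^*=z$, so $E(z^*\chi_{B'})=E(z\chi_{B'})\le w(B')$. Moreover, $z^*/\pi$ takes its largest value $\theta$ on $B'\setminus B$. Therefore
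$$\frac{E(z^*\chi_B)}{Q_\pi(B)}\le\frac{E(z^*\chi_{B'})}{Q_\pi(B')}\le\frac{w(B')}{Q_\pi(B')}\le\frac{w(B)}{Q_\pi(B)}.$$

Finally,
$$E\big(y_0^\alpha(z^*-z)\big)=E\big((y_0^\alpha-\alpha)(z^*-z)\big)\ge0,$$
$$E\big((y-y_0^\alpha)z^*\big)=E\big((y-y_0^\alpha)(z^*-\theta\pi)\big)\ge0.$$
In each case one factor vanishes on $T$ and both factors are non-positive outside $T$. Hence $\rho(-y)\ge E(yz^*)\ge E(y_0^\alpha z^*)\ge\rho(-y_0^\alpha)$. □

**Theorem 5.** *Suppose that $\Pi$ contains a regular tariff. The following assertions are equivalent.*

*a) Some sensitive function on $L^p$ has every $\pi\in\Pi$ as a weak stop-loss tariff.*

*b) $\Pi$ is $p$-compatible.*

*c) There exist both a Deviation Measure and a coherent Expectation Bounded Risk Measure on $L^p$ having every $\pi\in\Pi$ as a stop-loss tariff.*

*d) The function $t\mapsto V(t)/t$ belongs to $L^q(0,1)$.*

**Proof.** Clearly *c)* implies *b)*, and *b)* implies *a)*.

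Assume *d)*. Take a regular $\pi\in\Pi$ and put $w=2v/\operatorname{ess\,inf}\pi$. By Lemma 2, $w$ satisfies the hypotheses of Lemma 4, and $w\ge2\mu$. So $\Delta(w,e)$ contains every $z$ with $E(z)=e$ and $|z-e|\le1$. This gives $\rho(y)>-eE(y)$ for non-constant $y$. The choices $e=0$ and $e=1$ prove *c)*.

Assume *a)*. We first show that one chain is nearly optimal at all scales. Fix $N$ and an event $B$ of probability $2^{-N}$. Take a chain ending at $B$ with last weight at least $v(B)/2$. Refine it so that it contains events $A_i$ of probability $2^{-i}$ for $0\le i\le N$, with $A_N=B$. Write $W(A_i)$ for their weights.

The part of the chain leading to $A_i$ may be replaced by any other chain ending at $A_i$. Hence $v(B)\ge v(A_i)W(B)/W(A_i)$, and Lemma 2*b)* gives
$$W(A_i)\ge v(A_i)/2\ge cV(2^{-i})/2.$$

Now give $A_i$ the coefficient $2^{i/p}d_i$, with $d_i\ge0$, and give zero to the other events. Young's inequality for convolutions yields
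$$\Big\|\sum_{i\le N}2^{i/p}d_i\chi_{A_i}\Big\|_p^p\le\sum_{j\le N}\Big(\sum_{i\le j}2^{-(j-i)/p}d_i\Big)^p\le(1-2^{-1/p})^{-p}\sum_{i\le N}d_i^p.$$
By (3), $\sum_{i\le N}d_i\,2^{i/p}V(2^{-i})\le C'\|d\|_{\ell^p}$, with $C'$ independent of $N$ and $d$. So the sequence $\big(2^{i/p}V(2^{-i})\big)$ belongs to $\ell^q$. Since $V$ is increasing and $q-1=q/p$ for $p>1$, this gives *d)*. For $p=1$ it says directly that $V(t)/t$ is bounded. □

**Remark 2.** *The number $v(B)$ is a minimal capital requirement. If a risk function with $\tilde E=1$ has every $\pi\in\Pi$ as a weak stop-loss tariff, Lemma 3a) gives $\rho(-\chi_B)\ge v(B)$. Under d), the coherent measure generated by $\Delta(v,1)\supset\Pi$ attains this bound for all $B$ at once.* □

## 4. PARTICULAR FAMILIES OF TARIFFS

We now compute $V$ up to constant factors. Let $\Pi=\{\pi_1,\dots,\pi_n\}$ consist of regular tariffs. Put $Q_i=k_iQ_{\pi_i}$, where the $k_i>0$ are arbitrary. These constants do not affect the weights.

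A *path* consists of a measurable partition $P_1,\dots,P_n$ of $\Omega$ and an increasing family of events $(A_s)_{s_0\le s\le s_1}$, with $s_0>0$, such that the functions
$$x_i(s)=Q_i(A_s\cap P_i)\qquad\text{satisfy}\qquad\sum_ix_i(s)=s.$$
The $x_i$ are increasing and $1$-Lipschitz. By regularity, $s\mapsto Q_i(A_s)$ is Lipschitz, and $\mu(A_s)\asymp s$ with constants independent of the path. The *cost* of the path is
$$I=\sum_{i=1}^n\int_{s_0}^{s_1}\frac{x_i'(s)}{Q_i(A_s)}\,ds.$$

**Lemma 6.** *a) Every path satisfies $v(A_{s_0})\ge e^{-I}v(A_{s_1})$.*

*b) For every chain there is a path with $A_{s_0}=B_m$, $A_{s_1}=\Omega$ and $W_m=e^{-I}$.*

**Proof.** *a)* For $s<s'$, pass from $A_s$ to $A_{s'}$ by adding the sets $(A_{s'}\setminus A_s)\cap P_i$ one at a time. Apply Lemma 2*a)* with $\pi_i$ at the $i$-th addition. Since $1/(1+a)\ge e^{-a}$,
$$v(A_s)\ge v(A_{s'})\exp\Big(-\sum_i\frac{x_i(s')-x_i(s)}{Q_i(A_s)}\Big).$$
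Multiply these inequalities over a subdivision of $[s_0,s_1]$, and let its mesh tend to zero.

*b)* Put $B_{j-1}\setminus B_j$ in $P_i$ when $\pi^{(j)}=\pi_i$, and put $B_m$ in $P_1$. The measure $A\mapsto\sum_iQ_i(A\cap P_i)$ is atomless, so some path passes through all the $B_j$. Between $B_j$ and $B_{j-1}$ only the corresponding $x_i$ varies, and there $x_i'(s)=\frac d{ds}Q_i(A_s)$. That stretch therefore costs $\log(W_{j-1}/W_j)$. □

**Theorem 7.** *Let $n\ge2$ and $\lambda>1$. Let $\pi_1,\dots,\pi_n$ be regular tariffs such that, for some $k_1,\dots,k_n>0$, we have $k_i\pi_i\le\lambda k_j\pi_j$ for all $i,j$. Put*
$$p_n=\lambda-\frac{\lambda-1}{n}.$$

*a) There is $C$ with $V(t)\le Ct^{1/p_n}$. The family is $p$-compatible for every $p>p_n$.*

*b) Suppose also that each event $\Omega_i=\{k_j\pi_j=\lambda k_i\pi_i\text{ for all }j\ne i\}$ is non-null. Then $V(t)\asymp t^{1/p_n}$, and the family is $p$-compatible if and only if $p>p_n$.*

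**Proof.** *a)* Consider a path. Put $\xi_i=x_i/s$ and $\varphi(\xi)=1/(\lambda-(\lambda-1)\xi)$. Then
$$Q_i(A_s)\le x_i+\lambda(s-x_i)=s/\varphi(\xi_i).$$
Since $x_i'=\xi_i+s\xi_i'$ is non-negative,
$$I\ge\int_{s_0}^{s_1}\sum_i\xi_i\varphi(\xi_i)\,\frac{ds}s+\sum_i\int_{s_0}^{s_1}\varphi(\xi_i)\xi_i'\,ds.$$
The function $\xi\varphi(\xi)=(\lambda\varphi(\xi)-1)/(\lambda-1)$ is convex on $[0,1]$, and $\sum_i\xi_i=1$. So $\sum_i\xi_i\varphi(\xi_i)\ge\varphi(1/n)=1/p_n$. Each of the last $n$ integrals is the increment of a primitive of $\varphi$ between two points of $[0,1]$. It is at least $-1$, because $0<\varphi\le1$. Thus
$$I\ge\frac1{p_n}\log\frac{s_1}{s_0}-n.$$
For the paths of Lemma 6*b)* we have $s_1\asymp1$ and $s_0\asymp\mu(B_m)$. This proves the bound on $V$. The function $t^{1/p_n-1}$ belongs to $L^q(0,1)$ exactly when $p>p_n$, and Theorem 5 applies.

*b)* The $\Omega_i$ are disjoint. Choose a partition with $P_i\supset\Omega_i$. For a small fixed $s_1$ and any $s_0<s_1$, choose a path inside $\bigcup_i\Omega_i$ with $x_i(s)=s/n$. Then
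$$Q_i(A_s)=\big(1+(n-1)\lambda\big)s/n=p_ns,\qquad I=\frac1{p_n}\log\frac{s_1}{s_0}.$$
Lemma 6*a)* gives $V(t)\ge ct^{1/p_n}$, and Theorem 5 applies again. □

**Remark 3.** *Case b) occurs when $\Omega$ is split into $n$ non-null regions, and reinsurer $i$ charges the rate $1$ in region $i$ and $\lambda$ elsewhere. If $n\ge3$ and $p_{n-1}<p\le p_n$, any $n-1$ of these tariffs are $p$-compatible, but the whole family is not. So compatibility cannot be tested on subfamilies of any fixed size.* □

For two tariffs no structural assumption is needed. Take $k_1=k_2=1$, and for $0<s\le1$ define
$$H_1(s)=\operatorname{Max}\{Q_2(A):Q_1(A)\le s\},\qquad H_2(s)=\operatorname{Max}\{Q_1(A):Q_2(A)\le s\}.$$
By the Neyman–Pearson Lemma, $H_1$ is the primitive of the decreasing rearrangement of $\pi_2/\pi_1$ under $Q_1$, and symmetrically for $H_2$. So $H_i$ is increasing and concave, and $h_i(s)=H_i(s)/s$ is decreasing, bounded and at least $1$. The function
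$$\lambda(s)=\sqrt{h_1(s)h_2(s)}$$
increases to $\sqrt{\kappa(\pi_1,\pi_2)}$ as $s\downarrow0$.

**Theorem 8.** *For any two regular tariffs,*
$$V(t)\asymp\Gamma(t):=\exp\Big(-\int_t^1\frac{2}{1+\lambda(s)}\,\frac{ds}s\Big),\qquad0<t\le1.$$

**Proof.** The symbols $O(1)$ denote quantities bounded independently of the path. The function $\Gamma$ is increasing, and multiplying its argument by a constant changes it by a bounded factor.

*Step 1. An approximate cost.* For a path with $s_1\le1$ put
$$\xi=x_1/s,\qquad D_1=\xi+h_2(s)(1-\xi),\qquad D_2=1-\xi+h_1(s)\xi,$$
so that $D_1,D_2\ge1$. Define
$$J=\int_{s_0}^{s_1}\Big(\frac{x_1'}{D_1}+\frac{x_2'}{D_2}\Big)\frac{ds}s=\int_{s_0}^{s_1}\Big(\frac\xi{D_1}+\frac{1-\xi}{D_2}\Big)\frac{ds}s+\int_{s_0}^{s_1}\Big(\frac1{D_1}-\frac1{D_2}\Big)\xi'\,ds.$$
The last integral is $O(1)$. To see this, let $N(\xi,h_1,h_2)$ be the primitive of $1/D_1-1/D_2$ in $\xi$ that vanishes at $\xi=0$. It is continuously differentiable on a compact box containing all values of $(\xi,h_1,h_2)$. The integral equals the increment of $N$ along the path minus $\int(N_{h_1}h_1'+N_{h_2}h_2')\,ds$, and the $h_i$ are monotone and bounded.

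For $0<\xi<1$ put $a=h_2(1-\xi)/\xi$ and $b=h_1\xi/(1-\xi)$, so that $ab=\lambda(s)^2$. Then
$$\frac\xi{D_1}+\frac{1-\xi}{D_2}=\frac1{1+a}+\frac1{1+b}=1-\frac{\lambda(s)^2-1}{1+a+b+\lambda(s)^2}\ge\frac2{1+\lambda(s)}.$$
The inequality extends to $\xi\in\{0,1\}$ by continuity. Equality holds when $a=b$, that is, for
$$\xi=\frac{\sqrt{h_2}}{\sqrt{h_1}+\sqrt{h_2}}.\tag{5}$$
Consequently
$$J\ge\int_{s_0}^{s_1}\frac2{1+\lambda(s)}\,\frac{ds}s+O(1),\tag{6}$$
with equality up to $O(1)$ if (5) holds along the path.

*Step 2. The upper bound.* Take a path given by Lemma 6*b)*. It ends at a parameter no smaller than $\sigma=E(\pi_1\wedge\pi_2)\in(0,1]$. If $s_0\ge\sigma$, then $\mu(B_m)$ is bounded below and $W_m\le1$ suffices. Otherwise restrict the path to $[s_0,\sigma]$, which can only lower its cost.

For almost every $s$, the tangent to $H_i$ at $s$ gives
$$H_i(x)\le h_i(s)x+s^2|h_i'(s)|,\qquad0\le x\le s.$$
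Hence $Q_1(A_s)\le x_1+H_2(x_2)\le sD_1+s^2|h_2'|$. Since $D_1\ge1$, it follows that
$$\frac1{Q_1(A_s)}\ge\frac1{sD_1}-|h_2'|.$$
The symmetric inequality holds for $Q_2$. As $0\le x_i'\le1$ and $\int_0^1|h_i'|<\infty$, we get $I\ge J+O(1)$. By (6), $W_m\le C\,\Gamma(\mu(B_m))$.

*Step 3. The lower bound.* Since $\mu$ is atomless, there is a uniform random variable $U$ such that $\pi_2/\pi_1$ is an increasing function of $U$. Put
$$P_1=\{U>1/2\},\qquad P_2=\{U\le1/2\},\qquad s_1=Q_1(P_1)\wedge Q_2(P_2).$$
For $s\le s_1$, define $x_1=s\xi$ and $x_2=s-x_1$ by (5). Then
$$\frac1{x_1}=\frac1s+\sqrt{\frac{h_1(s)}{sH_2(s)}}$$
is decreasing. So $x_1$ is increasing, and by symmetry so is $x_2$.

Let $A_s$ be the union of the set $\{U>u\}$ with $Q_1$-measure $x_1(s)$ and the set $\{U\le u'\}$ with $Q_2$-measure $x_2(s)$. These sets lie in $P_1$ and $P_2$ respectively, so we obtain a path on every interval $[s_0,s_1]$. By the Neyman–Pearson Lemma and $x_2\le s$,
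$$Q_1(A_s)=x_1+H_2(x_2)\ge x_1+h_2(s)x_2=sD_1.$$
Likewise $Q_2(A_s)\ge sD_2$. Hence $I\le J$. The equality case of (6) and Lemma 6*a)* give $v(A_{s_0})\ge c\,\Gamma(s_0)$. Since $\mu(A_{s_0})\asymp s_0$, the proof is complete. □

**Corollary 9.** *Let $\pi_1\ne\pi_2$ be tariffs with spread $\kappa$, and put $p^*=(1+\sqrt\kappa)/2$.*

*a) If both are regular, the pair is $p$-compatible for $p>p^*$ and is not $p$-compatible for $p<p^*$.*

*b) If both are regular and $p=p^*$, the pair is $p$-compatible if and only if*
$$\int_0^1\exp\Big(-q\int_t^1\Big(\frac2{1+\lambda(s)}-\frac1p\Big)\frac{ds}s\Big)\frac{dt}t<\infty.\tag{7}$$

*c) Whether or not they are regular, if $\pi_1$ and $\pi_2$ are weak stop-loss tariffs of one sensitive function on $L^p$, then*
$$\kappa\le(2p-1)^2.$$
*The constant cannot be lowered. In particular, a sensitive function on $L^1$ has at most one weak stop-loss tariff.*

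**Proof.** As $t\downarrow0$ we have $\Gamma(t)=t^{1/p^*+o(1)}$. So *a)* follows from Theorems 5 and 8. For *b)*, the integrand in (7) is $(\Gamma(t)/t)^q$.

For *c)*, inequality (3) gives $v(B)\le C\mu(B)^{1/p}$. Restrict $\mu$ and the tariffs to $\Omega_N=\{1/N\le\pi_1,\pi_2\le N\}$, with $N$ large, and normalize. This gives two regular tariffs, whose spread $\kappa_N$ tends to $\kappa$. A chain in $\Omega_N$, preceded by the step $\Omega\supset\Omega_N$, is a chain in $\Omega$, and its weights change by a fixed factor. So the function $V$ of the restricted pair is $O(t^{1/p})$. Theorem 8 gives $2/(1+\sqrt{\kappa_N})\ge1/p$. Now let $N\to\infty$. Sharpness follows from *a)*. □

**Remark 4.** *Both answers occur at $p=p^*$. If $\pi_2/\pi_1$ attains its essential supremum and infimum with positive probability, then $\lambda(s)=\sqrt\kappa$ for small $s$, and (7) fails. Suppose instead that $\pi_1=1$ and that the decreasing rearrangement of $\pi_2$ is proportional to $2-(\log(e/x))^{-1/2}$. Then $2/(1+\lambda(s))-1/p^*\ge c(\log(e/s))^{-1/2}$, and (7) holds.*

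*The conjugate of the critical exponent satisfies $1/q^*=\tanh(\frac14\log\kappa)$. This is Birkhoff's (1957) contraction coefficient, evaluated at the Hilbert distance $\log\kappa$ between the two tariffs.* □

## 5. PARTICULAR RISK FUNCTIONS

We now require law invariance under $\mu$, meaning that $\rho(y)$ depends only on the distribution of $y$. Then a single tariff already imposes a restriction.

Let $g:[0,1]\to[0,1]$ be increasing and concave, with $g(0)=0$, $g(1)=1$ and $g(t)/t\in L^q(0,1)$. Denote by $\rho_g$ the law invariant risk function generated by $\Delta(g\circ\mu,1)$. It is the distortion risk measure associated with $g$. That is, for bounded $y\ge0$,
$$\rho_g(-y)=\int_0^\infty g(\mu(y>x))\,dx$$
(Föllmer and Schied, 2016, Section 4.6).

**Theorem 10.** *Let $\pi$ be a regular tariff. Put $a=\operatorname{ess\,inf}\pi$, $H(s)=\operatorname{Max}\{Q_\pi(A):\mu(A)=s\}$ and*
$$g(t)=\exp\Big(-\int_t^1\frac{a}{H(s)}\,ds\Big).$$

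*a) The function $g$ is increasing and concave, and $g(t)=t^{1/\kappa(1,\pi)+o(1)}$ as $t\downarrow0$.*

*b) Some law invariant sensitive function on $L^p$ has $\pi$ as a weak stop-loss tariff if and only if $g(t)/t\in L^q(0,1)$. This holds for $p>\kappa(1,\pi)$ and fails for $p<\kappa(1,\pi)$.*

*c) If the condition in b) holds, then $\pi$ is a stop-loss tariff of $\rho_g$. Moreover, $\rho\ge\rho_g$ for every law invariant risk function $\rho$ on $L^p$ with $\tilde E=1$ that has $\pi$ as a weak stop-loss tariff.*

**Proof.** We have $g'=ag/H$, so $(\log g')'=(a-H')/H\le0$ almost everywhere. Also $H(s)/s\to\operatorname{ess\,sup}\pi$ as $s\downarrow0$. This proves *a)*.

Let $\Pi$ be the family of all tariffs having the same law as $\pi$. Take $\pi'\in\Pi$ and an increasing family of events with $\mu(A_s)=s$. For almost every $s$,
$$\frac d{ds}\log Q_{\pi'}(A_s)\ge\frac a{H(s)}=\frac d{ds}\log g(s).\tag{8}$$
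So $(g\circ\mu)/Q_{\pi'}$ is decreasing. Lemma 4 now gives the sufficiency in *b)* and the first claim in *c)*. It also follows that every chain for $\Pi$ has $W_j\le g(\mu(B_j))$.

These bounds can be approached simultaneously. Let $A\subset A'$ have probabilities $s$ and $s+h$. Some $\pi'\in\Pi$ takes its largest values on $A$ and its smallest values on $A'\setminus A$. For this tariff,
$$\frac{Q_{\pi'}(A)}{Q_{\pi'}(A')}=\frac{H(s)}{H(s)+ha_h}\ge\exp\Big(-\frac{ha_h}{H(s)}\Big),$$
where $a_h$ depends only on $h$ and tends to $a$ as $h\downarrow0$. Given nested non-null events $B_j$, subdivide finely and use such a tariff at each step. The weights of the $B_j$ then tend to $g(\mu(B_j))$. In particular, $V=g$.

Next, let $\rho$ be law invariant with weak stop-loss tariff $\pi$. We claim that every $\pi'\in\Pi$ is also a weak stop-loss tariff of $\rho$. We use the following form of Lyapunov's Theorem (Dvoretzky *et al.*, 1951). Given finitely many finite atomless measures and a finite measurable partition of unity $(\phi_i)$, there is a measurable partition $(F_i')$ such that $\nu(F_i')=\int\phi_i\,d\nu$ for each of these measures $\nu$.

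Let $F_i$ be the level sets of a simple risk $y_0$, and write $E(\chi_{F_i}\mid\pi')=f_i(\pi')$. Apply the theorem to $\phi_i=f_i(\pi)$ and the measures $\mu$ and $Q_\pi$. We obtain a partition with
$$\mu(F_i')=\mu(F_i),\qquad Q_\pi(F_i')=Q_{\pi'}(F_i).$$
Transfer $y_0$ to this partition. The two retentions being compared are functions of $y_0$. They keep their laws, and their new prices under $\pi$ equal their old prices under $\pi'$. The claim follows.

Theorem 5 now gives the necessity in *b)*. The last sentence of *b)* follows from *a)*.

Finally, let $\rho$ be as in *c)*. Every simple $y\ge0$ has the form $\sum_jc_j\chi_{B_j}$, with nested non-null events and $c_j\ge0$. Lemma 3*a)* with $l=0$ gives $\rho(-y)\ge\sum_jc_jW_j$. Passing to the limit along the chains above,
$$\rho(-y)\ge\sum_jc_j\,g(\mu(B_j))=\rho_g(-y).$$
Translation and continuity extend this inequality to $L^p$. □

**Corollary 11.** *a) Let $1\le\lambda<p$. The stop-loss tariffs of the Proportional Hazards measure on $L^p$, with distortion $t^{1/\lambda}$ (Wang, 1995), are exactly those with $\kappa(1,\pi)\le\lambda$.*

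*b) The pure premium $\pi=1$ is the only stop-loss tariff of each of the following: the Conditional Value at Risk, the Absolute Deviation, the Standard Deviation, and the measure of Wang (2000), whose distortion is $\Phi(\Phi^{-1}(t)+\theta)$ with $\theta>0$ and $\Phi$ the standard normal distribution function.*

**Proof.** *a)* If $\kappa(1,\pi)\le\lambda$, then $\pi$ is regular and $a/H(s)\ge1/(\lambda s)$. By (8), Lemma 4 applies to $w=\mu^{1/\lambda}$. In particular, $1$ is a stop-loss tariff.

Conversely, any other stop-loss tariff $\pi$ has $\kappa(1,\pi)<\infty$ by Corollary 9*c)*, so it is regular. Theorem 10*c)* gives $t^{1/\lambda}\ge g(t)=t^{1/\kappa(1,\pi)+o(1)}$. Hence $\kappa(1,\pi)\le\lambda$.

*b)* All four functions respect the convex order, so $1$ is a stop-loss tariff of each (Gollier and Schlesinger, 1996). The first two are continuous on $L^1$. Wang's distortion is $t^{1+o(1)}$ near zero, so his measure is continuous on $L^p$ for every $p>1$. Since the weak property involves only simple variables, Corollary 9*c)* gives $\kappa(1,\pi)=1$ in these three cases.

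For the Standard Deviation take $0<\mu(A)<1$, $y_0=2\chi_A$, $\alpha=1$ and $y=\chi_A+\varepsilon h$. Here $h$ is bounded, vanishes outside $A$ and satisfies $E(\pi h)=0$, and $\varepsilon$ is small and of either sign. The variance of $y$ has derivative $2(1-\mu(A))E(h)$ at $\varepsilon=0$, so (2) forces $E(h)=0$. Thus $\pi$ is constant on every such $A$, and $\pi=1$. □

Law invariance has an exact cost. For a regular $\pi\neq1$ with $\kappa=\kappa(1,\pi)$, suppose that
$$\frac{1+\sqrt\kappa}2<p<\kappa.$$
Then there are Deviation Measures and coherent measures on $L^p$ having both $1$ and $\pi$ as stop-loss tariffs, but none of them is law invariant.

## 6. CONCLUSIONS

On an atomless space, one risk function can make stop-loss reinsurance optimal for every risk under several price systems. The possible disagreement between those systems is governed by the space $L^p$ on which the function is continuous. For families containing a regular tariff, Theorem 5 reduces the question to the integrability of a single function, built from chains of events. The same condition applies to Deviation Measures, to coherent measures and to arbitrary sensitive functions.

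The critical exponent is $(1+\sqrt\kappa)/2$ for two regular tariffs with spread $\kappa$. It is $\lambda-(\lambda-1)/n$ for the least favorable $n$ regular tariffs in a band of ratio $\lambda$. Under law invariance it is $\kappa(1,\pi)$ for a regular tariff $\pi$. In all three cases the behavior at the critical value has been determined too. For an arbitrary family of three or more tariffs that contains a regular one, Theorem 5 remains exact, but we have not obtained a closed formula for $V$.
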